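# The Exact Limit of Efficient Attacks against Multiple Classifiers

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how well a polynomial-time adversary with an $\ell_2$ budget can respond to a learner who randomizes over $n$ linear classifiers with $k$ labels. The best response oracle of Perdomo and Singer solves $k^n$ convex programs. We design an approximate oracle in which the number of programs is linear in $n$. If loss $\lambda\in(0,1)$ is attainable, the oracle comes arbitrarily close to a value $\Gamma_k(\lambda)>0$ without exceeding the budget. We then prove, for every $k$ and $\lambda$, that guaranteeing any larger constant is NP-hard. For two labels the threshold is $\Phi\big(-\sqrt{(1-\lambda)/\lambda}\big)$, where $\Phi$ is the normal distribution function, and it also governs optimal randomized attacks.

## 1 Introduction

A learner who draws her classifier at random forces an attacker to contend with many decision boundaries at once. Perdomo and Singer [1] model this as a zero-sum game and solve it by Multiplicative Weight Updates (MWU) with a best response oracle. Their main theorem implements the oracle for linear classifiers by $k^n$ quadratic programs, which is efficient for constant $n$. For larger $n$ they give a hardness result, together with a convex relaxation for binary classifiers that can all be fooled simultaneously.

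This leaves open what an efficient adversary can guarantee in general. We find the exact answer. It is the loss that survives, in the worst case, when an attack is replaced by a Gaussian with the same mean and covariance.

**Contributions.**

- We define the threshold $\Gamma_k$, compute it for $k=2$, and estimate it within a factor $k-1$ in general (Section 2).
- We give a polynomial-time oracle that approaches the threshold for any number of classifiers, with no margin assumption and no additional noise (Theorem 1, Section 3).
- We show that exceeding the threshold is NP-hard under deterministic reductions, for all $k\ge2$ and $\lambda\in(0,1)$ (Theorem 2, Section 4).

**Related Work.** The attack of Dbouk and Shanbhag [2] achieves positive loss against binary linear classifiers whenever that is possible. The attack of Gnecco Heredia et al. [3] fools an inclusion-maximal set of them. Neither property gives a lower bound on the loss that is independent of $n$. Exact optimization is NP-hard [3, 4, 5], and the hardness of agnostically learning halfspaces [6, 7] gives the endpoint $k=2$, $\lambda\to1$ of our lower bound. The algorithm of [8] for such problems needs a margin. For the related densest ball problem, Gao et al. [9] prove hardness with constant-factor slack in coverage, assuming the Small Set Expansion hypothesis.

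Our relaxation uses semidefinite Chebyshev bounds [10] and Gaussian rounding, as in [11]. Recentering by conformal maps is classical; see [12]. The reduction starts from a theorem of Briët, Regev and Saket [13], which builds on [14]. It borrows swap tests [15] and almost-product states [16] from quantum information, and hidden non-Gaussian directions from statistical query lower bounds [17]. Bhattiprolu [18] samples at many scales to detect sparse vectors, and we do so to make them harmless.

## 2 The Threshold Is a Gaussian Tail Probability

Translate and rescale so that the attacked point is $0\in\mathbb R^d$ and the budget is $1$. All input data are rational. Put $r=k-1$. The *score* $s_{ij}(v)=\langle a_{ij},v\rangle-b_{ij}$ is the amount by which classifier $i$ prefers its $j$th wrong label to the true one. The noise $v$ fools classifier $i$ if $s_i(v)=(s_{ij}(v))_{j\le r}$ lies in
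$$\mathcal F=\{\xi\in\mathbb R^r:\max_j\xi_j>0\}.$$
Thus ties favor the learner. For a distribution $\mathbf p$ on classifiers, write
$$M_{0\text{-}1}(\mathbf p,v)=\sum_i p_i\,\mathbf 1[s_i(v)\in\mathcal F],\qquad \mathrm{OPT}(\mathbf p)=\max_{\|v\|\le1}M_{0\text{-}1}(\mathbf p,v).$$
The value of the game is $\lambda^\star=\max_{\mathbf q}\min_i\Pr_{v\sim\mathbf q}[s_i(v)\in\mathcal F]$, where $\mathbf q$ ranges over distributions on the unit ball.

**Replacing an attack by a Gaussian.** For a finitely supported random vector $X\in\mathbb R^r$, let $X^{\mathrm g}$ be the Gaussian with the same mean and covariance. For $\lambda\in[0,1)$ define
$$\Psi_k(\lambda)=\inf\big\{\Pr[X^{\mathrm g}\in\mathcal F]:\ \Pr[X\in\mathcal F]\ge\lambda\big\}.$$
Let $\Gamma_k$ be the largest convex function below $\Psi_k$, extended by zero to negative arguments. Put $\psi(\lambda)=\Phi\big(-\sqrt{(1-\lambda)/\lambda}\big)$, with $\psi(0)=0$.

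**Lemma 1.** *The function $\Gamma_k$ is continuous and nondecreasing, and*
$$\psi(\lambda/r)\le\Gamma_k(\lambda)\le\Psi_k(\lambda)\le r\,\psi(\lambda/r)<1/2 .$$
*In particular, $\Gamma_2=\Psi_2=\psi$.*

For example, $\Gamma_2(0.9)\approx0.369$, whereas $\Gamma_{10}(0.99)<0.03$.

## 3 Designing an Oracle for Any Number of Classifiers

The oracle solves one semidefinite program in several coordinate systems. Each solution either rounds to a good attack or indicates better coordinates. Fix a rational $\delta\in(0,1)$ and set
$$\gamma=\delta/10,\qquad \eta=\gamma^3/32,\qquad K=2/\eta^2,\qquad \alpha=\gamma/K,\qquad \rho=\sqrt{\alpha\gamma/d}.$$

**A relaxation by moments.** Call a score *live* if it is positive somewhere in the open unit ball. The variables are a symmetric matrix $Z$ and one symmetric matrix $Z_{ij}$ for each live score:
$$Z=\begin{pmatrix}1&\mu^\top\\ \mu&S\end{pmatrix},\qquad Z_{ij}=\begin{pmatrix}z_{ij}&\mu_{ij}^\top\\ \mu_{ij}&S_{ij}\end{pmatrix}.$$
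Here $Z$ stands for the moment matrix $\mathbb E(1,v)(1,v)^\top$ of an attack. With $\mathrm{val}=\sum_{i,j}p_iz_{ij}$, the program is
$$\max\ \mathrm{val}-K\|S\|_F^2\quad\text{s.t.}\quad \operatorname{tr}S\le1,\quad Z_{ij}\succeq0,\quad \sum_jZ_{ij}\preceq Z,\quad \langle a_{ij},\mu_{ij}\rangle\ge b_{ij}z_{ij}.\tag{1}$$
A *solution* is a feasible point within $\alpha\gamma$ of optimal. To *round* it, draw a Gaussian $V$ with moment matrix $Z'=(1-\gamma)Z+\gamma\operatorname{diag}(1,\eta I/d)$. Return $V$ if $\|V\|<1$, and $0$ otherwise.

**Lemma 2.** *Rounding a solution gives expected loss at least $\Gamma_k(\mathrm{val}-\gamma)-e^{-1/\gamma}$.*

**Moving the center of the ball.** The penalty in (1) keeps $V$ inside the ball, but it may make $\mathrm{val}$ small. We repair this using the projective symmetries of the ball.

For $w=(w_0,\bar w)\in\mathbb R^{1+d}$, let $[w,w']=w_0w_0'-\langle\bar w,\bar w'\rangle$. A point $u$ of the open ball has *height* $h(u)=(1-\|u\|^2)^{-1/2}\ge1$ and lift $\hat u=h(u)(1,u)$. Extend each score linearly by $s(w)=\langle a,\bar w\rangle-bw_0$, and put $\nu(s)=\sqrt{\max(\|a\|^2-b^2,0)}$.

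To *recenter at* $c$, apply the reflection
$$\Lambda w=w-2\frac{[w,m]}{[m,m]}\,m,\qquad m=\hat c-\hat0,$$
to all lifts, and replace each score $s$ by $s\circ\Lambda^{-1}$. For $c=0$, take $\Lambda=I$. This map preserves $[\cdot,\cdot]$ and exchanges $\hat c$ with $\hat 0$, so it induces a bijection of the open ball. It preserves $s(\hat u)$ and $\nu(s)$, and hence all losses. The new height of $u$ is
$$[\hat u,\hat c]=h(u)\,h(c)\,(1-\langle c,u\rangle).\tag{2}$$

Call $u$ a *target* if the classifiers that have a live score with $s(\hat u)\ge-\rho\,\nu(s)$ carry weight at least $\mathrm{OPT}(\mathbf p)$. Recentering maps targets to targets.

**Lemma 3.** *Let $u$ be a target, and take a solution of (1) with $\mathrm{val}<\mathrm{OPT}(\mathbf p)-9\gamma$. Every orthonormal eigenbasis of $S$ contains a vector $e$ with eigenvalue at least $\alpha$ and $|\langle e,u\rangle|\ge\sqrt\alpha$.*

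An optimal perturbation may have exponentially large height. Targets of small height can nevertheless be reached from a short list of centers.

**Lemma 4.** *Let $C_0$ consist of $0$ and the points $b_{ij}a_{ij}/\|a_{ij}\|^2$ with $0<b_{ij}<\|a_{ij}\|$. After recentering at a suitable $c\in C_0$, some target has height at most $2/\rho$.*

> **Algorithm 1.** Start one search tree for each $c\in C_0$, recentered at $c$. At each node:
>
> 1. Solve (1), round the solution $\lceil 8e^{1/\delta}\rceil$ times, and map the results back to the original coordinates.
> 2. If the depth is below $(4/\alpha)\ln(4/\rho)$, diagonalize $S$. For each basis vector $e$ with eigenvalue at least $\alpha$, create two children by recentering at $\pm\sqrt\alpha\,e$.
>
> Return the perturbation with the largest loss.

**Theorem 1.** *Algorithm 1 returns $v$ with $\|v\|\le1$ such that, with probability at least $2/3$,*
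$$M_{0\text{-}1}(\mathbf p,v)\ \ge\ \Gamma_k\big(\mathrm{OPT}(\mathbf p)-\delta\big)-e^{-1/\delta}.$$
*It solves at most $nk\,(2d)^{\mathrm{poly}(1/\delta)}$ convex programs. Its running time is $(2d)^{\mathrm{poly}(1/\delta)}$ times a fixed polynomial in the input length.*

*Proof.* Each node has at most $2/\alpha$ children, which gives the count. Start at the root and target supplied by Lemma 4. Whenever $\mathrm{val}<\mathrm{OPT}(\mathbf p)-9\gamma$, Lemma 3 and (2) give a child in which the target's height is multiplied by at most $\sqrt{1-\alpha}$. Heights are at least $1$, so some node has $\mathrm{val}\ge\mathrm{OPT}(\mathbf p)-9\gamma$.

At that node, Lemma 2 gives expected loss at least $\Gamma_k(\mathrm{OPT}(\mathbf p)-\delta)-e^{-10/\delta}$. A $[0,1]$-valued variable is at least its mean minus $t$ with probability at least $t$. Taking $t=e^{-1/\delta}/2$ proves the guarantee. Appendix B treats finite precision. ∎

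**Corollary 1.** *For fixed $\delta$, one can compute in randomized polynomial time a distribution on the unit ball that fools every classifier with probability at least $\Gamma_k(\lambda^\star-\delta)-2e^{-1/\delta}$.*

*Proof.* Run MWU with this oracle, repeating each call to make failure unlikely. Every $\mathbf p$ has $\mathrm{OPT}(\mathbf p)\ge\lambda^\star$. After $O(e^{2/\delta}\ln 2n)$ rounds, each classifier's average loss is at least the learner's average loss minus $e^{-1/\delta}$ [19]. Return the uniform distribution on the responses. ∎

## 4 Improving on the Oracle Is NP-Hard

**Theorem 2.** *Fix $k\ge2$, $\lambda\in(0,1)$ and $\delta>0$. The following are NP-hard to distinguish, even when every classifier is correct on the unperturbed point:*

1. *$\mathrm{OPT}(\mathbf p)\ge\lambda-\delta$ from $\mathrm{OPT}(\mathbf p)\le\Gamma_k(\lambda)+\delta$;*
2. *$\lambda^\star\ge\lambda-\delta$ from $\lambda^\star\le\Psi_k(\lambda)+\delta$.*

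Since $\Gamma_k$ is continuous, the two theorems match. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, the supremum of the losses that randomized polynomial-time oracles can guarantee when $\mathrm{OPT}(\mathbf p)\ge\lambda$ is exactly $\Gamma_k(\lambda)$.

**The starting problem.** Norms and inner products of functions on finite sets are taken with respect to the uniform probability measure.

**Fact 1** ([13]). *Given a rational subspace $W\subseteq L_2(\Omega)$ with $\Omega$ finite, it is NP-hard to distinguish the following cases. YES: $W$ contains a $\pm1$-valued function. NO: $\|w\|_1\le0.8\|w\|_2$ for all $w\in W$.*

This is what the proof of Theorem 1.3 in [13] establishes. The operator built there in Section 3.1 and Lemma 4.1 preserves $L_2$ norms, and $W$ is its range. The two cases are their Lemmas 3.2 and 3.3, since $\sqrt{2/\pi}<0.8$.

**Amplifying the gap.** Let $\mathrm{Sym}^a(W)$ be the symmetric functions in $W^{\otimes a}\subseteq L_2(\Omega^a)$. In the YES case, this space contains a product of $\pm1$-valued functions. In the NO case, it is nearly orthogonal to all bounded products.

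**Lemma 5.** *There is a function $\kappa(L)\to0$ with the following property. For every NO instance $W$, all $a,b\ge L$, all $y\in\mathrm{Sym}^{a+b}(W)$, and all $f_0:\Omega^a\to[-1,1]$ and $g_0:\Omega^b\to[-1,1]$,*
$$|\langle y,f_0\otimes g_0\rangle|\le\kappa(L)\|y\|_2 .$$

In the reduction, a perturbation encodes symmetric tensors. Each classifier samples some of their entries and uses them as coefficients of a polynomial in Gaussian variables. A product tensor makes the scores imitate any prescribed $X$. In the NO case, Lemma 5 forces them to be nearly Gaussian.

**Scope.** These results concern the $\ell_2$ ball without box constraints, and the exponent in Theorem 1 is too large for practical use. For randomized attacks, Corollary 1 and Theorem 2 match when $k=2$. When $k\ge3$ they match within a factor $k-1$, and we do not know whether $\Psi_k=\Gamma_k$. The best response threshold is exact for all $k$.

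# Supplementary Material

**Guide to the Appendix**

- Appendix A proves Lemma 1.
- Appendix B proves Lemmas 2–4 and treats finite precision.
- Appendix C proves Lemma 5.
- Appendix D proves Theorem 2.

The parameters fixed in Section 3 apply only in Appendix B.

## A Estimating the Threshold

*Proof of Lemma 1.* With $t=\sqrt{(1-\lambda)/\lambda}$, we have $\psi'(\lambda)=\Phi'(t)(1+t^2)^2/(2t)$. The logarithmic derivative of this expression in $t$ is
$$-\frac{(1-t^2)^2}{t(1+t^2)}\le0.$$
Since $t$ decreases with $\lambda$, the function $\psi$ is convex and increasing. In particular, $r\psi(\lambda/r)\le\psi(\lambda)<1/2$.

Suppose $\Pr[X\in\mathcal F]\ge\lambda>0$. Some coordinate, with mean $m$ and variance $\sigma^2$, has $\Pr[X_j>0]\ge\lambda/r$. If $m\ge0$, then $\Pr[X_j^{\mathrm g}>0]\ge1/2$. Otherwise Cantelli's inequality gives $\lambda/r\le\sigma^2/(\sigma^2+m^2)$, so $\Pr[X_j^{\mathrm g}>0]\ge\psi(\lambda/r)$. Thus the convex function $\psi(\lambda/r)$ lies below $\Psi_k$, and hence below $\Gamma_k$.

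For the upper bound, take disjoint events $E_1,\dots,E_r$ of probability $\lambda/r$ and set $X_j=\mathbf 1_{E_j}-1+\epsilon$. Apply a union bound to $X^{\mathrm g}$ and let $\epsilon\downarrow0$.

Finally, $\Gamma_k$ is convex, nonnegative and zero at $0$, so it is continuous and nondecreasing on $[0,1)$. ∎

## B Analysis of the Oracle

*Proof of Lemma 2.* Setting all variables to zero is feasible with objective $0$, and always $\mathrm{val}\le1$. Hence $K\|S\|_F^2\le2$, that is, $\|S\|_F\le\eta$. It follows that
$$(\gamma\eta/d)I\preceq\operatorname{Cov}(V)\preceq\eta I,\qquad \mathbb E\|V\|\le\sqrt{1-\gamma/2}\le1-\gamma/4.$$
Gaussian concentration gives $\Pr[\|V\|\ge1]\le e^{-\gamma^2/(32\eta)}=e^{-1/\gamma}$.

Fix $i$. Replace its scores that are not live by the constant $-1$, which changes no outcome inside the ball. For $z_{ij}>0$, let $v_j=\mu_{ij}/z_{ij}$. Then $s_{ij}(v_j)\ge0$, and $Z_{ij}\succeq z_{ij}(1,v_j)(1,v_j)^\top$ by the Schur complement. Therefore
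$$Z'-(1-\gamma)\sum_jz_{ij}(1,v_j)(1,v_j)^\top$$
is positive semidefinite. Its upper left entry is $1-z_i>0$, where $z_i=(1-\gamma)\sum_jz_{ij}$.

Every mean and covariance can be realized with finite support, so this remainder is the moment matrix of a finitely supported measure of mass $1-z_i$. Adding the atoms $v_j$ with masses $(1-\gamma)z_{ij}$ gives a random vector $V'$ with moment matrix $Z'$ and $\Pr[\max_js_{ij}(V')\ge0]\ge z_i$.

Apply the definition of $\Psi_k$ to $s_i(V')+\epsilon\mathbf 1$ and let $\epsilon\downarrow0$. This gives $\Pr[\max_js_{ij}(V)\ge0]\ge\Gamma_k(z_i)$. Ties have probability zero, because $V$ has a density and no score vanishes identically. Average over $i$ using convexity of $\Gamma_k$, and subtract $\Pr[\|V\|\ge1]$. ∎

*Proof of Lemma 3.* We construct a competing feasible point. Let
$$\sigma^2=\alpha(1-\|u\|^2)/d,\qquad Z^*=(1,u)(1,u)^\top+\operatorname{diag}(0,\sigma^2I).$$
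Then $\operatorname{tr}S^*\le1$. For each classifier counted by the target, select one score that witnesses this. It satisfies
$$s_{ij}(u)\ge-\rho\|a_{ij}\|/h(u)=-\sqrt\gamma\,\sigma\|a_{ij}\|.$$
So $s_{ij}(u+\Delta)\ge0$ for some $\Delta$ with $\|\Delta\|\le\sqrt\gamma\,\sigma$. Put $Z^*_{ij}=(1-\gamma)(1,u+\Delta)(1,u+\Delta)^\top$, and set the matrices of all unselected scores to zero. Cauchy–Schwarz gives
$$(t+\langle w,\Delta\rangle)^2\le(1+\gamma)(t^2+\sigma^2\|w\|^2)$$
for all $t$ and $w$, so $Z_{ij}^*\preceq Z^*$. The point is feasible, and $\mathrm{val}^*\ge\mathrm{OPT}(\mathbf p)-\gamma$.

Mixing this point into the solution with weight $\alpha$ improves the objective by at most $\alpha\gamma$. Hence
$$\alpha(\mathrm{val}^*-\mathrm{val})\le K\big(2\alpha\langle S,S^*\rangle+\alpha^2\big)+\alpha\gamma .$$
Since $\langle S,S^*\rangle\le u^\top Su+\alpha$ and $K\alpha=\gamma$, we obtain $8\gamma<2K\,u^\top Su+4\gamma$. Thus $u^\top Su>2\alpha$.

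Eigenvalues below $\alpha$ contribute at most $\alpha$ to $u^\top Su$. The other eigenvalues sum to at most $1$, so one of their eigenvectors has $\langle e,u\rangle^2\ge\alpha$. ∎

*Proof of Lemma 4.* As $\mathcal F$ is open, some optimal perturbation lies in the open ball. Write it as $u_{t^*}$, where $u_t=\tanh(t)\,w$, $\|w\|=1$ and $t^*\ge0$. For each fooled classifier, select a score that is positive there.

Selected scores with $b\le0$ are nonnegative at every $u_t$ with $0\le t\le t^*$. If there are no others, $0$ is a target and we take $c=0$.

Each other selected score can be scaled so that $b=\sinh\theta$, $\|a\|=\cosh\theta$ and $\nu(s)=1$. Positivity at $u_{t^*}$ gives $0<\theta<t^*$ and $\langle a,w\rangle\ge b$. Consequently
$$s(\hat u_t)\ge b(\sinh t-\cosh t)\ge-e^{\theta-t}.$$
Now fix the score with the largest $\theta$, let $c\in C_0$ be its point, and set $t=\min\{t^*,\theta+\ln(1/\rho)\}$. In either case of the minimum, $u_t$ is a target. Since $\hat c=(\cosh\theta,\ a\tanh\theta)$ and $t\ge\theta$,
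$$[\hat u_t,\hat c]\le\cosh\theta\cosh t-\tanh\theta\sinh\theta\sinh t=e^{-t}\cosh\theta+\frac{\sinh t}{\cosh\theta}\le1+\frac1\rho .\qquad∎$$

**Finite precision.** The feasible region of (1) is bounded. For each live score, let $v_{ij}=2a_{ij}/\|a_{ij}\|$, or $0$ if $a_{ij}=0$. Then $s_{ij}(v_{ij})\ge\max(\|a_{ij}\|,|b_{ij}|)$. The point
$$Z=\operatorname{diag}\Big(1,\frac I{2d}\Big),\qquad Z_{ij}=\frac{(1,v_{ij})(1,v_{ij})^\top+\operatorname{diag}(0,I)}{20dk}$$
is therefore the center of a feasible ball of inverse polynomial radius. So the ellipsoid method finds an exactly feasible rational solution in polynomial time.

The centers $2\xi/(1+\|\xi\|^2)$, for rational $\xi$ in the open ball, give rational reflections. Using polynomially many bits, replace each center $c$ by such a point $c'$ with $[\hat c,\hat c']\le\cosh(\alpha/8)$. By the triangle inequality for the hyperbolic distance $\operatorname{arcosh}[\cdot,\cdot]$, this changes (2) by a factor of at most $e^{\alpha/8}$.

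The last step of Lemma 3 also applies to a nearby matrix, with $\alpha$ reduced slightly. Diagonalizing to a sufficiently small inverse polynomial error thus costs at most another factor $e^{\alpha/8}$. Heights still contract by $e^{-\alpha/4}$ per step, which the depth limit allows for.

Finally, $\operatorname{Cov}(V)\succeq(\gamma\eta/d)I$. Sampling $V$ with $\mathrm{poly}(1/\delta,\log dk)$ bits per coordinate therefore changes the expected loss by at most $e^{-1/\delta}/4$. The proof of Theorem 1 leaves this much room.

## C Symmetric Tensors Avoid Bounded Products

*Proof of Lemma 5.* Let $f$ and $g$ be the orthogonal projections of $f_0$ and $g_0$ onto $\mathrm{Sym}^a(W)$ and $\mathrm{Sym}^b(W)$. Both have norm at most $1$, and $\langle y,f_0\otimes g_0\rangle=\langle y,f\otimes g\rangle$.

Let $\varrho_f$ be the operator on $W$ obtained by contracting $f$ with itself in all coordinates but one, and define $\varrho_g$ likewise. Both are positive semidefinite with trace at most $1$. Let $E$ be the span of the eigenvectors of $\varrho_f$ with eigenvalue above $L^{-1/2}$, so that $\dim E\le\sqrt L$.

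Let $P$ project onto the orthogonal complement of $E$ in $W$, and let $P_i$ be its action on coordinate $i$. Write $I$ for the first $a$ coordinates and $J$ for the last $b$. Put $N_I=\sum_{i\in I}P_i$, and let $\Pi_I$ be the spectral projection onto $N_I>a/100$. Define $N_J$ and $\Pi_J$ in the same way, with $b$ in place of $a$.

**Components with few coordinates outside $E$.** For $w$ in the complexification of $W$ and a uniform angle $\vartheta$,
$$\|w\|_1=\frac\pi2\,\mathbb E\|\operatorname{Re}(e^{\mathrm i\vartheta}w)\|_1\le\frac{0.8\pi}{2\sqrt2}\|w\|_2\le0.9\|w\|_2 .$$
If $w$ is uniform on the unit sphere of the complexification of $E$, Schur's lemma gives
$$h=\dim\mathrm{Sym}^s(E)\cdot\mathbb E\big[\langle w^{\otimes s},h\rangle\, w^{\otimes s}\big]\qquad\text{for }h\in\mathrm{Sym}^s(E).$$
Hence
$$\|h\|_1\le(s+1)^{\sqrt L}\,0.9^s\,\|h\|_2.\tag{3}$$
This bound is trivial if $E=0$.

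Let $u=(1-\Pi_I)f$, which lies in $\mathrm{Sym}^a(W)$. Expand $u=\sum_Uu_U$ over subsets $U\subseteq I$ with $|U|\le a/100$, by applying $P$ on $U$ and $1-P$ elsewhere. There are at most $(100e)^{a/100}$ terms, and each has norm at most $\|u\|_2$. Once the coordinates in $U$ are fixed, $u_U$ lies in $\mathrm{Sym}^{a-|U|}(E)$. Applying (3) and averaging over those coordinates gives
$$\|u\|_1\le(100e)^{a/100}(a+1)^{\sqrt a}\,0.9^{0.99a}\|u\|_2\le\zeta_a\|u\|_2,\qquad \zeta_a=(a+1)^{\sqrt a}e^{-0.04a}.$$
On the other hand, $\|u\|_2^2=\langle u,f_0\rangle\le\|u\|_1$. Thus $\|(1-\Pi_I)f\|_2\le\zeta_a$. The same argument gives $\|(1-\Pi_J)g\|_2\le\zeta_b$.

**Components with many coordinates outside $E$.** Let $\pi_{ij}$ swap coordinates $i$ and $j$, and define
$$O=\frac1{ab}\sum_{i\in I,\,j\in J}\pi_{ij}P_iP_j .$$
This is a self-adjoint contraction. It commutes with $N_I$ and $N_J$, and it preserves $\mathcal V=\mathrm{Sym}^a(W)\otimes\mathrm{Sym}^b(W)$.

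For $\Theta\in\mathcal V$ and $j\in J$, the vector $P_j\Theta$ is symmetric in $I$. On such vectors, the symmetrizer of $I\cup\{j\}$ equals $(1+\sum_{i\in I}\pi_{ij})/(a+1)$. The symmetrizer is positive semidefinite and $P_j\pi_{ij}P_j=\pi_{ij}P_iP_j$, so
$$\sum_{i\in I}\langle\Theta,\pi_{ij}P_iP_j\Theta\rangle\ge-\|\Theta\|_2^2 .$$
The spectrum of $O$ on $\mathcal V$ therefore lies in $[-1/a,1]$, and $O^2\preceq O+2/a$ there. It follows that
$$\|O(f\otimes g)\|_2^2\le\operatorname{tr}(P\varrho_fP\varrho_g)+2/a\le L^{-1/2}+2/L .$$

Since $y$ is symmetric, $Oy=N_IN_Jy/(ab)$. Let $T$ equal $ab\,(N_IN_J)^{-1}$ on the range of $\Pi_I\Pi_J$, and zero on its orthogonal complement. Then $\|T\|\le10^4$ and $\Pi_I\Pi_Jy=TOy=OTy$. Hence
$$|\langle y,\Pi_If\otimes\Pi_Jg\rangle|=|\langle Ty,O(f\otimes g)\rangle|\le10^4\,(L^{-1/2}+2/L)^{1/2}\|y\|_2 .$$
The lemma follows with $\kappa(L)=10^4(L^{-1/2}+2/L)^{1/2}+2\sup_{a\ge L}\zeta_a$. ∎

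## D Hardness of Exceeding the Threshold

Let $X$ be uniform on a list $\xi_1,\dots,\xi_Q\in\mathbb R^r$ with $Q\ge2$. Write $\bar\xi$ for its mean and $C$ for its covariance, and assume that every coordinate of $\bar\xi$ is negative. Fix a small $\delta>0$. We build classifiers whose scores can imitate $X$ in the YES case, but can do no better than $X^{\mathrm g}$ in the NO case.

### D.1 A Test Built from Hermite Polynomials

For a standard Gaussian vector $g$, let $H_q(g)$ be the normalized Hermite tensor of order $q$. The map $A\mapsto\langle A,H_q(g)\rangle$ is an isometry from symmetric tensors into $L_2$, and different orders are orthogonal. A *flattening* of a tensor is a matrix obtained by splitting its indices into two nonempty groups.

**Fact 2** (Nualart–Peccati and Peccati–Tudor; see [20, Theorems 5.2.7 and 6.2.3]). *Consider a sequence of vectors $(\langle U_j,H_{q_j}(g)\rangle)_{j\le l}$ with $l$ and the orders $q_j\ge1$ fixed. The symmetric tensors $U_j$ and the dimension of $g$ may vary. Suppose the covariance matrices converge, and $\|FF^\top\|_F\to0$ for every flattening $F$ of every $U_j$. Then the vectors converge in law to the centered Gaussian with the limiting covariance.*

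For $g\in\mathbb R^Q$, let $J(g)=\arg\max_lg_l$, so that $\xi_{J(g)}$ has the law of $X$. For $\zeta,\zeta'\in\mathbb R^Q$ and $q\ge1$, consider the inner product of the order-$q$ components of $\zeta_{J(g)}$ and $\zeta'_{J(g)}$. This bilinear form is invariant under permutations of $[Q]$ and vanishes on constant vectors. It therefore equals $c_q\operatorname{Cov}(\zeta_J,\zeta'_J)$, where the numbers $c_q\ge0$ depend only on $Q$ and sum to $1$. We omit orders with $c_q=0$ from now on. Then there are symmetric tensors $A_{q,j}$ with
$$(\xi_{J(g)})_j=\bar\xi_j+\sum_{q\ge1}\sqrt{c_q}\,\langle A_{q,j},H_q(g)\rangle,\qquad \langle A_{q,j},A_{q,j'}\rangle=C_{jj'}.\tag{4}$$

Let $Y=(Y_q)_{q\le D}$ be a family of symmetric tensors over $\mathbb R^N$, where $Y_q$ has order $q$, and put $\|Y\|^2=\sum_q\|Y_q\|_F^2$. For a standard Gaussian matrix $G\in\mathbb R^Q\otimes\mathbb R^N$, define
$$\Xi_j(Y,G)=\bar\xi_j+\sum_{q\le D}\langle A_{q,j}\otimes Y_q,\,H_q(G)\rangle .$$
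By the isometry,
$$\mathbb E\|\Xi(Y,G)-\Xi(Y',G)\|^2=\operatorname{tr}(C)\,\|Y-Y'\|^2.\tag{5}$$
Call $Y$ *$\eta$-flat* if it is within distance $\eta$ of a symmetric family $Y'$ that has $\|Y'\|^2\le1+\eta$ and whose flattenings all have operator norm at most $\eta$.

**Lemma 6.** *The following hold uniformly in $N$.*

*(a) For all sufficiently large $D$ and sufficiently small $\tau>0$: if $Y$ is within $\tau$ of $(\sqrt{c_q}\,z^{\otimes q})_{q\le D}$ for a unit vector $z$, then $\Pr[\max_j\Xi_j(Y,G)>2\tau]\ge\Pr[X\in\mathcal F]-\delta$.*

*(b) For each $D$ there is $\eta\in(0,1)$ such that every $\eta$-flat $Y$ satisfies $\Pr[\Xi(Y,G)\in\mathcal F]\le\Pr[X^{\mathrm g}\in\mathcal F]+\delta$.*

*Proof.* (a) We have $\langle A\otimes z^{\otimes q},H_q(G)\rangle=\langle A,H_q(Gz)\rangle$. By (4) and (5),
$$\mathbb E\|\Xi(Y,G)-\xi_{J(Gz)}\|^2\le\operatorname{tr}(C)\Big(\tau^2+\sum_{q>D}c_q\Big).$$
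The finitely many $\xi_l$ in $\mathcal F$ lie at positive distance from its boundary, so Chebyshev's inequality gives the claim.

(b) Otherwise, take counterexamples with $\eta\to0$. Along a subsequence, $\|Y'\|^2\to\sigma^2\le1$ and each $\|Y'_q\|_F$ converges. A flattening $F$ of $A_{q,j}\otimes Y_q'$ is a Kronecker product of flattenings, so $\|FF^\top\|_F\le\|F\|_{\mathrm{op}}\|F\|_F\to0$. By Fact 2 and (5), $\Xi(Y,G)$ converges in law to $\bar\xi+\sigma(X^{\mathrm g}-\bar\xi)$.

Each coordinate of the limit is either a nondegenerate Gaussian or a negative constant, so the boundary of $\mathcal F$ has probability zero. Since $\bar\xi<0$ and $\sigma\le1$, the limit lies in $\mathcal F$ only when $X^{\mathrm g}$ does. This is a contradiction. ∎

### D.2 The Reduction

**Constants.** Take $D,\tau,\eta$ from Lemma 6, and then $\epsilon\le\tau$ sufficiently small in terms of $D,\eta,\delta$. Put $T=\lceil\epsilon^{-2}\rceil$ and $B_1=1$. For $t=1,\dots,T$, choose increasing perfect squares $m_t$ and numbers $B_{t+1}$ with
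$$m_t\ge 2D^2B_t^4/\epsilon^2,\qquad B_{t+1}\ge\max\{2B_t^2/\epsilon^3,\ m_t^{D/2}/\epsilon\}.$$
Choose an even $L$ with $\kappa(L)\le1/B_{T+1}$, and an integer $R$ with $2^{m_T}e^{-2\delta^2R}\le\delta$. None of these depends on $W$.

**Perturbations.** A perturbation is a family $v=(v_{\ell,q})_{\ell\le R,\,q\le D}$ with $v_{\ell,q}\in L_2(\Omega^{qL})$ and $\sum\|v_{\ell,q}\|_2^2\le1$. Because $L$ is even, this is a standard Euclidean ball after a rational rescaling of coordinates. Let $y_{\ell,q}$ be the orthogonal projection of $v_{\ell,q}$ onto $\mathrm{Sym}^{qL}(W)$.

**Sampling.** Draw $t\in[T]$ uniformly, put $m=m_t$, and draw independent uniform blocks $\omega_1,\dots,\omega_m\in\Omega^L$. Define symmetric tensors over $\mathbb R^{[R]\times[m]}$ by
$$Y_q\big((\ell,j_1),\dots,(\ell,j_q)\big)=m^{-q/2}\,y_{\ell,q}(\omega_{j_1},\dots,\omega_{j_q})\qquad(j_1,\dots,j_q\text{ distinct}),\tag{6}$$
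with all other entries zero. For fixed $(t,\omega)$, the map $v\mapsto Y$ is linear and rational.

**Intended attacks.** Suppose $w\in W$ is $\pm1$-valued. For each $\ell$, let $v^{(\ell)}$ have $v_{\ell,q}=\sqrt{c_q}\,w^{\otimes qL}$ and all other components zero. Its norm is at most $1$. Put
$$z=m^{-1/2}\big(w^{\otimes L}(\omega_j)\big)_{j\le m}\in\{\pm m^{-1/2}\}^m .$$
The sample (6) of $v^{(\ell)}$ is $(\sqrt{c_q}(e_\ell\otimes z)^{\otimes q})_q$ with the entries that have repeated indices set to zero. Denote it by $Y^{\ell,z}$. The removed entries have total squared norm at most $D^2/m\le\tau^2$.

For fixed $z$, the $R$ events $\max_j\Xi_j(Y^{\ell,z},G)>2\tau$ depend on disjoint columns of $G$, so they are independent. Call $G$ *good* if, for each of the $2^m$ possible vectors $z$, at least a $\Pr[X\in\mathcal F]-2\delta$ fraction of these events occur. By Lemma 6(a) and Hoeffding's inequality, $G$ is good with probability at least $1-\delta$.

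**Classifiers.** Say that a rational affine map $\widetilde\Xi$ *represents* $G$ if
$$\Xi_j(Y,G)-2\tau\le\widetilde\Xi_j(Y)\le\Xi_j(Y,G)\qquad\text{for all }j\text{ and all }\|Y\|\le3 .$$
Every $G$ has a representative, and there are countably many rational maps. Keep finitely many representatives of good matrices, and repeat them in approximate proportion to their probabilities. For each $t$, this gives a list $\mathcal L_t$ with two properties:

- Every member represents some good $G$.
- A uniform member can be coupled with a Gaussian $G$ so that it represents $G$ with probability at least $1-2\delta$.

These lists are fixed finite objects, independent of $W$.

Create a classifier with score vector $v\mapsto\widetilde\Xi(Y)$ for each $(t,\omega)$ and each $\widetilde\Xi\in\mathcal L_t$. Let $\mathbf p$ draw $(t,\omega)$ as above and then a uniform member of $\mathcal L_t$. The construction is deterministic and takes polynomial time. Every classifier is correct at $v=0$, since $\widetilde\Xi(0)\le\bar\xi<0$.

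**Lemma 7.** *In the YES case, the uniform distribution on $v^{(1)},\dots,v^{(R)}$ fools every classifier with probability at least $\Pr[X\in\mathcal F]-2\delta$. In the NO case, $\mathrm{OPT}(\mathbf p)\le\Pr[X^{\mathrm g}\in\mathcal F]+4\delta$.*

*Proof.* The YES case holds because each $\widetilde\Xi$ represents a good $G$.

In the NO case, fix $v$ in the unit ball. We show that $Y$ is $\eta$-flat with probability at least $1-\delta$ over $(t,\omega)$. Since flat families have norm at most $3$, Lemma 6(b) and the coupling then give the bound.

Let $|y_q|=(\sum_\ell y_{\ell,q}^2)^{1/2}$ pointwise, so that $\sum_q\mathbb E|y_q|^2\le1$. Given $t$, split each $y_{\ell,q}$ into a low, a middle and a high part, supported respectively where
$$|y_q|\le B_t,\qquad B_t<|y_q|\le B_{t+1},\qquad |y_q|>B_{t+1}.$$
These parts are symmetric, and (6) splits accordingly as $Y=Y^{\rm lo}+Y^{\rm mid}+Y^{\rm hi}$.

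*The high part is rarely sampled.* By Markov's inequality and a union bound, $\Pr[Y^{\rm hi}\ne0\mid t]\le m^D/B_{t+1}^2\le\epsilon^2$.

*The middle part is small.* Put $\beta_t^2=\sum_{\ell,q}\|y^{\rm mid}_{\ell,q}\|_2^2$. The middle ranges for different $t$ are disjoint, so $\mathbb E\|Y^{\rm mid}\|^2\le\mathbb E\beta_t^2\le1/T\le\epsilon^2$.

*The low part has concentrated norm.* Given $t$, we have $\mathbb E\|Y^{\rm lo}\|^2\le1$. Each $\|Y^{\rm lo}_q\|_F^2$ is an average over $q$-tuples of terms in $[0,B_t^2]$, and disjoint tuples give independent terms. Its variance is thus at most $q^2B_t^4/m\le\epsilon^2$.

*The low part has small flattenings.* Fix $1\le a<q$, and regard $y^{\rm lo}_{\ell,q}$ as the kernel of an operator $K_\ell$ from $L_2(\Omega^{(q-a)L})$ to $L_2(\Omega^{aL})$. Let $\sigma$ be its largest singular value, with unit singular functions $f$ and $g$.

The kernel is bounded by $B_t$. So if $\sigma\ge\epsilon$, the identities $\sigma f=K_\ell g$ and $\sigma g=K_\ell^*f$ give $|f|,|g|\le B_t/\epsilon$. Write $y^{\rm lo}=y-y^{\rm mid}-y^{\rm hi}$. Lemma 5 and the bound $\|y^{\rm hi}_{\ell,q}\|_1\le1/B_{t+1}$ then give
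$$\sigma=\langle y^{\rm lo}_{\ell,q},f\otimes g\rangle\le\frac{B_t^2}{\epsilon^2}\Big(\kappa(L)+\frac1{B_{t+1}}\Big)+\beta_t\le\epsilon+\beta_t .$$
The final bound also holds when $\sigma<\epsilon$. The squared Hilbert–Schmidt norms of the $K_\ell$ sum to at most $1$, so
$$\sum_\ell\operatorname{tr}\big[(K_\ell K_\ell^*)^2\big]\le(\epsilon+\beta_t)^2.\tag{7}$$

Let $F$ be the corresponding flattening of $Y_q^{\rm lo}$, which is block diagonal in $\ell$. Then $\operatorname{tr}[(FF^\top)^2]$ is an average over $2q$ indices in $[m]$. Each term is a sum over $\ell$ of products of four kernel values, or is zero, and has absolute value at most $B_t^4$ by Hölder's inequality. Terms with all indices distinct have expectation equal to the left side of (7). The other terms form at most a $2D^2/m$ fraction. Therefore
$$\mathbb E\|F\|_{\rm op}^4\le\mathbb E(\epsilon+\beta_t)^2+\epsilon^2\le5\epsilon^2 .$$

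There are at most $D^2$ pairs $(a,q)$. For sufficiently small $\epsilon$, Markov's and Chebyshev's inequalities now show that $Y$ is $\eta$-flat, with $Y'=Y^{\rm lo}$, with probability at least $1-\delta$. ∎

### D.3 Proof of Theorem 2

We first check that the assumptions on $X$ lose nothing. By Lemma 1, a nearly optimal $X$ in the definition of $\Psi_k(\lambda)$ has $\Pr[X^{\mathrm g}\in\mathcal F]<1/2$. Any coordinate with nonnegative mean must then vanish identically, and replacing it by $-1$ changes neither probability.

Once all means are negative, $\Pr[X^{\mathrm g}\in\mathcal F]$ is continuous in the mean and covariance, by the boundary argument in Lemma 6(b). So we may round the probabilities of $X$ to multiples of $1/Q$, for any large $Q$, with arbitrarily small error.

Part 2 now follows from Fact 1, Lemma 7 and the inequality $\lambda^\star\le\mathrm{OPT}(\mathbf p)$, after rescaling $\delta$.

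For part 1, the description of a one-dimensional convex envelope by chords gives $\lambda_1,\lambda_2\in[0,1)$ and $\theta\in[0,1]$ with
$$\theta\lambda_1+(1-\theta)\lambda_2=\lambda,\qquad \theta\Psi_k(\lambda_1)+(1-\theta)\Psi_k(\lambda_2)\le\Gamma_k(\lambda)+\delta .$$
Choose nearly optimal $X_1$ and $X_2$ that are uniform on lists of the same length $Q$, and choose the constants of D.2 to work for both. The numbers $c_q$ depend only on $Q$, so the two instances have the same perturbation space and the same intended attacks. Combine their classifiers, with rational weights within $\delta$ of $\theta$ and $1-\theta$.

In the YES case, Lemma 7 shows that a random $v^{(\ell)}$ has expected loss at least $\lambda-O(\delta)$, so some $v^{(\ell)}$ achieves this loss. In the NO case, every perturbation has loss at most $\Gamma_k(\lambda)+O(\delta)$. Rescaling $\delta$ completes the proof. ∎
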